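\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{co}{Corollary}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{Approximating the trace function of a hypergraph\\ of bounded degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trace function $T[H,k]$ is the largest number of non-empty traces of a hypergraph $H$ on $k$ vertices. Shahrokhi proved that $T[H,k]\le dk$ when $H$ has degeneracy $d$, and deduced an approximation ratio of $d$. We determine how far this ratio can be improved. For every fixed $d\ge4$ and $\eps>0$, the ratio $d/2+\eps$ is attainable in polynomial time, and the ratio $d/2-\eps$ is not, unless ${\rm NP}\subseteq{\rm BPP}$. For fixed maximum degree $\Delta\ge7$ the same holds with $(\Delta+1)/4$ in place of $d/2$, which is half the ratio of Bazgan, Foucaud and Sikora. The lower bounds hold for linear hypergraphs, whose VC dimension is at most two.
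\end{abstract}

\section{Introduction and Summary}

The complexity of a hypergraph is often measured by the number of patterns that its edges leave on a set of vertices. Let $H=(V,E)$ be a hypergraph and let $S\subseteq V$. The {\it traces} on $S$ are the sets $e\cap S$ with $e\in E$. They are the edges of the {\it restriction} $H[S]$. We write $\tr(S)$ for the number of distinct non-empty traces on $S$. The {\it trace function} is
$$T[H,k]=\max\{\tr(S): S\subseteq V,\ |S|=k\}.$$
The maximum degree of $H$ is denoted by $\Delta(H)$. The {\it degeneracy} $\hat\delta(H)$ is the maximum, over all non-empty $S$, of the minimum degree of $H[S]$. A hypergraph is {\it linear} if any two edges share at most one vertex. An algorithm {\it approximates $T[H,k]$ within $\alpha$} if, given $H$ and $k$, it returns a number between $T[H,k]/\alpha$ and $T[H,k]$.

Bazgan, Foucaud and Sikora \cite{BFS} studied the computation of the trace function under the name Max Partial VC Dimension. (They also count the empty trace.) They showed that a greedy algorithm finds $k$ vertices with at least $\min\{|E|,k+1\}$ traces. Comparing this with the bound
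\begin{equation}\label{deg}
T[H,k]\le k(\Delta(H)+1)/2,
\end{equation}
they obtained the approximation ratio $(\Delta(H)+1)/2$. Shahrokhi \cite{Sh} then proved
\begin{equation}\label{dgn}
T[H,k]\le k\,\hat\delta(H),
\end{equation}
which gives the ratio $\hat\delta(H)$ in the same way. In the other direction, it was shown in \cite{BFS} that the problem has no polynomial time approximation scheme unless ${\rm P}={\rm NP}$, even for neighborhood hypergraphs of graphs of maximum degree 7.

\begin{rem}
{\sl In \cite{Sh}, inequality (\ref{dgn}) is stated for the reduced degeneracy, which is shown there to be at most $\hat\delta(H)$. The two parameters are equal, since the maximum defining the reduced degeneracy ranges over a family of hypergraphs that includes every restriction of $H$.}
\end{rem}

Our main result says that both ratios can be halved, and cannot be improved further.

\begin{theorem}\label{main}
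{\sl Fix integers $d\ge4$ and $\Delta\ge7$, and fix $\eps>0$.
\begin{enumerate}[(i)]
\item In deterministic polynomial time, $T[H,k]$ can be approximated within $d/2+\eps$ when $\hat\delta(H)\le d$, and within $(\Delta+1)/4+\eps$ when $\Delta(H)\le\Delta$.
\item Unless ${\rm NP}\subseteq{\rm BPP}$, no polynomial time algorithm approximates $T[H,k]$ within $d/2-\eps$ on linear hypergraphs with $\hat\delta(H)\le d$, or within $(\Delta+1)/4-\eps$ on linear hypergraphs with $\Delta(H)\le\Delta$.
\end{enumerate}}
\end{theorem}

Both parts turn on the value $2k$. One can find $k$ vertices with nearly $2k$ traces whenever $T[H,k]\ge4k$. On the other hand, it is hard to tell whether $T[H,k]\le(2+\eps)k$ or $T[H,k]$ nearly attains the bound (\ref{dgn}), and likewise for (\ref{deg}).

\subsection{Connections to VC dimension}

The VC dimension of $H$ is the largest size of a set on which every subset is a trace. It is hard to approximate under the Exponential Time Hypothesis and related assumptions \cite{MR,Ma}. These results do not extend to bounded degeneracy, where the VC dimension is at most $\log_2\hat\delta(H)+1$ and can be computed in polynomial time \cite{Sh}. See \cite{DGMR} for the running time on degenerate graphs. Our hard instances are linear, so their VC dimension is at most two. For linear hypergraphs an approximation ratio of $|E|^{2/3}$ was given in \cite{BFS}. Theorem \ref{main} excludes every constant ratio for this class, unless ${\rm NP}\subseteq{\rm BPP}$.

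\subsection{Connections to hardness of approximation}

The closest lower bound in form is that of Lee and Manurangsi \cite{LM}. They derived from the Unique Games Conjecture a hardness factor $d/2-o(d)$ for binary constraint satisfaction with maximum degree $d$. Like them, we sparsify at random, an idea due to Trevisan \cite{Tr}. Our problem has the additional difficulty that all $k$ vertices may be spent on a small part of the instance. This difficulty is often met by assuming the Small-Set Expansion Hypothesis \cite{RS}. We do not need that hypothesis, because we use edges of many different sizes.

Widely separated sizes are familiar from the construction of Pyber, R\"odl and Szemer\'edi \cite{PRS}. We arrange the sizes by a recursion of Ackermann type; a recursion of this type also produces the sparse graphs of large girth in \cite{AKRWZ}. The first step of our reduction combines two standard tools, the smoothing of Khot \cite{Kh} and the $q$-ary long code of \cite{KKMO,DMR}.

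\medskip
Section 2 proves the main lemma, which is the reduction. Section 3 derives the lower bounds from it, and Section 4 gives the algorithm. We close the present section with the three known theorems that will be used.

A {\it 2-to-1 game} has left variables with labels in $[2R]$, right variables with labels in $[R]$, and an explicit probability distribution on constraints. A constraint consists of a left variable, a right variable, and a map $\pi:[2R]\to[R]$ under which every label has exactly two preimages. It is satisfied if $\pi$ takes the label of its left variable to that of its right variable. The {\it value} of the game is the largest probability with which a labeling satisfies a random constraint.

\begin{theorem}[\cite{KMS1,DKKMS1,DKKMS2,KMS2}]\label{games}
{\sl For every positive integer $J$ there are an integer $R$ and a polynomial time map from 3-CNF formulas to 2-to-1 games with label sets $[2R]$ and $[R]$, such that the value is at least $1-1/J$ for satisfiable formulas and at most $1/J$ for unsatisfiable ones.}
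\end{theorem}

A {\it $\rho$-copy} of $y\in[q]^\Sigma$ is obtained by keeping each coordinate with probability $\rho$ and resampling it uniformly otherwise, independently.

\begin{theorem}[Dinur, Mossel and Regev \cite{DMR}]\label{noise}
{\sl Let $q\ge2$, $0<\rho<1$ and $\zeta>0$. There is an integer $L$ with the following property. To every function $f:[q]^\Sigma\to[0,1]$, with $\Sigma$ finite, one can assign a set $A(f)\subseteq\Sigma$ of size at most $L$, compatibly with renaming coordinates, so that
$${\mathbb E}\,f(y)f'(y')\le p^{2/(1+\rho)}+\zeta$$
whenever $f,f'$ have means at most $p$ and $A(f)\cap A(f')=\emptyset$. Here $y$ is uniform and $y'$ is a $\rho$-copy of $y$.}
\end{theorem}

This is Theorem 3.1 of \cite{DMR}, with $A(f)$ the set of coordinates of large low-level influence. We have bounded the Gaussian term in that theorem by $p^{2/(1+\rho)}$, using the two-function hypercontractive inequality \cite{OD}.

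\begin{theorem}[Alon \cite{Al}, Frankl \cite{Fr}]\label{compress}
{\sl For every family $\cal F$ of subsets of a finite set $Y$, there is a family $\cal D$ of subsets of $Y$, closed under taking subsets, such that $|{\cal D}|=|{\cal F}|$ and $\cal D$ has at most as many traces as $\cal F$ on every $X\subseteq Y$. Here the empty trace is counted.}
\end{theorem}

\section{Main lemma}

\begin{lm}\label{ml}
{\sl Fix integers $r,s\ge2$ and $0<\eps<1$. There is a randomized polynomial time algorithm which turns a 3-CNF formula into a linear hypergraph $G=(V,F)$ with $\Delta(G)\le r$, a partition of each $e\in F$ into non-empty parts $e^1,\dots,e^s$, and a positive integer $k\le|V|/2$, so that the following holds with probability at least $2/3$.
\begin{enumerate}[(i)]
\item If the formula is satisfiable, there is a set of $k$ vertices such that at least $(1-\eps)rk/s$ edges have exactly one vertex of this set in each part.
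\item If the formula is unsatisfiable, every $S\subseteq V$ with $|S|\le2k$ satisfies
$$\ex(S):=\sum_{e\in F:\ e\cap S\ne\emptyset}\min\{|e\cap S|-1,\,s\}\le|S|+\eps k.$$
\end{enumerate}}
\end{lm}

The proof occupies this section. We first construct tuples of points, where the points are grouped into clouds. In the unsatisfiable case, a set rarely contains two entries of one tuple unless it is dense in some cloud. To deal with dense sets we merge tuples into large edges, each drawn from a group of $t$ tuples. A set of density much more than $1/t$ then meets too few edges to matter, and a set of density much less than $1/t$ rarely meets an edge twice. Intermediate densities remain. For these we use many values of $t$, and keep edges with the same value far apart.

\subsection{Block systems}

A {\it block system} consists of a set of {\it points}, partitioned into {\it clouds}, and a list of $m$ {\it blocks}. Each block is a list of $Q$ {\it tuples}. A tuple $x$ has $2s$ points $x_\alpha$ as entries, indexed by the {\it ports} $\alpha\in[s]\times\{0,1\}$. Repetitions are allowed in all lists. We require that for each block $b$ and port $\alpha$, the entry $x_\alpha$ of a uniformly random tuple $x$ of $b$ is uniformly distributed on one cloud, and that every cloud occurs in this way.

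For a function $f$ from the points to $[0,1]$, put
$$p_b(f)=\max_\alpha\,{\mathbb E}_{x\in b}\,f(x_\alpha).$$
A tuple $x$ is {\it perfect} for a set $Y$ of points if, for each $i\in[s]$, exactly one of $x_{i,0},x_{i,1}$ lies in $Y$.

\begin{lm}\label{blocks}
{\sl For all $s\ge2$ and $0<\gamma<1$ there is $0<c<1$ with the following property. For every integer $q\ge4/\gamma$ and every $\zeta>0$, a 3-CNF formula can be turned in polynomial time into a block system, with $Q$ independent of the formula, so that the following hold.
\begin{enumerate}[(i)]
\item If the formula is satisfiable, there is a set $Y$, containing exactly a $1/q$ fraction of every cloud, for which at least a $2(1-\gamma)/q$ fraction of all tuples are perfect.
\item If the formula is unsatisfiable, then for every $f$ all but at most $\zeta m$ blocks $b$ satisfy
$${\mathbb E}_{x\in b}\,f(x_\alpha)f(x_{\alpha'})\le p_b(f)^{1+c}+\zeta\quad\mbox{for all ports }\alpha\ne\alpha'.$$
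\end{enumerate}}
\end{lm}

\pf Choose a rational $\xi$ with $0<\xi\le\gamma/(8s)$. Put $\rho=(1-\xi)^2$ and $c=(1-\rho)/(1+\rho)$. Given $q$ and $\zeta$, take $L\ge1$ from Theorem \ref{noise}, choose $J$ with $3s^2L^2/J\le\min\{\zeta,\gamma/4\}$, and take the game of Theorem \ref{games}.

A random {\it test} is drawn as follows. Choose $\nu\in[J]$ uniformly. Choose a right variable according to its marginal distribution, and then $s$ independent random constraints conditioned to contain it, with maps $\pi_1,\dots,\pi_s$. For each position in $[J]-\{\nu\}$, independently choose a left variable according to its marginal distribution. Let $u_i$ be the sequence of $J$ left variables obtained by putting the left variable of the $i$th constraint in position $\nu$. Let $\Sigma=[2R]^J$, and let $\Pi_i$ be the map on $\Sigma$ that applies $\pi_i$ in position $\nu$ and leaves the other positions unchanged. The maps $\Pi_i$ are exactly two-to-one onto a common set $\Sigma'$.

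There are polynomially many possible tests. By rounding their probabilities, we obtain a list of polynomially many tests whose uniform distribution is within total variation distance $1/J$ of the above distribution.

For each sequence $u$ occurring in this list, create the cloud $\{u\}\times[q]^\Sigma$. Each listed test gives one block, as follows. Choose bijections $\phi_{i,0},\phi_{i,1}:\Sigma\to\Sigma'\times\{0,1\}$ which both have first component $\Pi_i$ and whose second components differ everywhere. Choose $y\in[q]^{\Sigma'\times\{0,1\}}$ uniformly, take an independent $(1-\xi)$-copy $y^{i,\beta}$ of $y$ for each port $(i,\beta)$, and put
$$x_{i,\beta}=(u_i,\ y^{i,\beta}\circ\phi_{i,\beta}).$$
Each entry is uniform on its cloud. The probabilities involved have a common denominator $Q$ independent of the formula, so this distribution is the uniform distribution on a list of $Q$ tuples.

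For $(i)$, take a labeling of value at least $1-1/J$, and let $\lambda(u)\in\Sigma$ be the sequence of labels of $u$. Put $Y=\{(u,w):w(\lambda(u))=1\}$. In all but an $(s+1)/J\le\gamma/4$ fraction of the blocks, the elements $\Pi_i(\lambda(u_i))$ have a common value $a$. A tuple of such a block is perfect if exactly one of $y(a,0),y(a,1)$ equals 1 and none of the $2s$ relevant coordinates is resampled. This has probability at least $\frac2q(1-\frac1q)(1-2s\xi)\ge\frac2q(1-\frac\gamma2)$, and $(i)$ follows.

For $(ii)$, let $A_u\subseteq\Sigma$ be the set that Theorem \ref{noise} assigns to the restriction of $f$ to the cloud of $u$. Call a test {\it clean} if each $\Pi_i$ is injective on $A_{u_i}$ and the sets $\Pi_i(A_{u_i})$, $i\in[s]$, are pairwise disjoint. For a clean test the $2s$ sets $\phi_{i,\beta}(A_{u_i})$ are pairwise disjoint. Any two of the $y^{i,\beta}$ are distributed as a uniform point and a $\rho$-copy of it. As $1+c=2/(1+\rho)$, Theorem \ref{noise} gives the required inequality for every clean test.

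It remains to count the other tests. Two distinct members of $\Sigma$ can have the same image under $\Pi_i$ only if $\nu$ is the unique position in which they differ. Since $u_i$ is independent of $\nu$, injectivity of $\Pi_i$ on $A_{u_i}$ fails with probability at most $L^2/J$.

Next, fix $\nu$ and the variables in the other positions, so that every left variable determines a sequence $u$. Label that left variable by position $\nu$ of a random member of $A_u$. To label a right variable, choose a random constraint containing it, choose a fresh label for its left variable in the same manner, and apply the map of the constraint. Use arbitrary labels when $A_u$ is empty. The expected value of this labeling is at least $L^{-2}$ times the conditional probability that $\Pi_1(A_{u_1})$ meets $\Pi_2(A_{u_2})$. That probability is therefore at most $L^2/J$, and the same holds for every pair of indices. So the fraction of listed tests that are not clean is at most $(sL^2+s^2L^2+1)/J\le\zeta$.
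\epf

\subsection{The construction}

{\bf Constants.} Put $\gamma=1/\lceil10s/\eps\rceil$, $K=2/\gamma$ and $\gamma_j=2^{-j}\gamma$, and take $c$ from Lemma \ref{blocks}. Let $t_0=\theta_0=1$, and write $D_j=6rst_j$. For $j=1,2,\dots$ choose in turn a multiple $t_j$ of $t_{j-1}$, a number $\eta_j$, and a number $0<\theta_j<\theta_{j-1}$, so that
\begin{equation}\label{const}
t_j\ge\frac{2r}{\gamma_j\theta_{j-1}},\qquad
\eta_j=\frac{\gamma_j}{3}(8D_j)^{-4/\gamma_j},\qquad
144rs^2t_j\theta_j^{\,c}\le\eta_j .
\end{equation}
For $h\ge0$ put
$$B_h=D_h^K,\qquad C_h=\lceil 2rB_h/(\gamma_{h+1}\theta_h)\rceil .$$
Let $\Phi_K(h)=h+C_h$. For $0\le\ell<K$, let $\Phi_\ell(h)$ be the result of applying $\Phi_{\ell+1}$ to $h$ successively $B_h$ times. Put $M=\Phi_0(0)$ and $q=2st_M/\gamma$. Choose $\zeta>0$ with $72rsq\zeta\le\eta_j$ for all $j\le M$, and an integer $g\ge K$ with $(2qg)^2\le2^g$. All these numbers depend only on $r,s,\eps$.

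Take the block system of Lemma \ref{blocks}, and put $P=(m+1)^{B_M+1}$. Let $N$ be the least multiple of $q$ with
\begin{equation}\label{N}
N\ge10g^2qD_M^{2g}/\gamma\qquad\mbox{and}\qquad N\ge qMP/\gamma .
\end{equation}

\noindent{\bf Rows, cells and slots.} For each block, write down each of the $Q^{t_M}$ sequences of $t_M$ of its tuples $rN$ times. Each written sequence is a {\it row}, each occurrence of a tuple in a row is a {\it cell}, and each of the $2s$ positions in a cell is a {\it slot}. The point written in a slot is its {\it type}. Every block has $n=rNt_MQ^{t_M}$ cells. The cells of a random row of a block carry independent uniform tuples of that block.

For $j\le M$, cut every row into {\it $j$-segments} of $t_j$ consecutive cells. These partitions are nested. A {\it $j$-pair} is an ordered pair of distinct slots in one $j$-segment.

\medskip
\noindent{\bf Vertices.} The number of slots of type $x$ is a positive multiple of $rN$, and depends only on the cloud of $x$. Create a set $V_x$ with one vertex for every $r$ slots of type $x$. Map these slots to $V_x$ by a uniformly random $r$-to-one map, independently for each $x$. This is the only random step. Put $V=\bigcup_xV_x$ and $k=|V|/q$. Then $k$ is an integer, and
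\begin{equation}\label{sizes}
|V_x|\ge N,\qquad 2smn=rqk,\qquad MP\le\gamma k.
\end{equation}

For $S\subseteq V$ let $f_S(x)=|S\cap V_x|/|V_x|$ and $p_b(S)=p_b(f_S)$. The sum of $f_S$ over the types of all slots is $r|S|$, and the slots of block $b$ contribute at least $np_b(S)$ to it. Hence
\begin{equation}\label{mass}
n\sum_bp_b(S)\le r|S|.
\end{equation}

An {\it assignment} is an event $\sigma\mapsto v$, where $\sigma$ is a slot of type $x$ and $v\in V_x$. Give it the {\it weight} $3/|V_x|$. We shall use two facts.
\begin{enumerate}
\item[(W1)] Given assignments of distinct slots all occur with probability at most the product of their weights.
\item[(W2)] The total weight of the assignments to one vertex is $3r$, and that of the assignments of the slots of one $j$-segment is $6st_j$. Both are at most $D_j$.
\end{enumerate}
The second is immediate. For the first it suffices to consider one type, with $w=r|V_x|$ slots. Any $a$ assignments of distinct slots of this type occur with probability at most $r^a/(w(w-1)\cdots(w-a+1))$, and the denominator is at least $(w!)^{a/w}\ge(w/3)^a$.

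\medskip
\noindent{\bf Edges.} We partition the cells into edges. Each edge has a {\it scale} $j\in[M]$ and consists of cells from one $j$-segment. The vertices of a cell or an edge are the images of its slots. A counter $h$, initially 0, bounds the scales used so far.

At any moment, a {\it chain of length $\ell\ge0$} between cells $z,z'$ is a sequence $z,e_1,\dots,e_\ell,z'$ in which the $e_i$ are edges already formed and consecutive terms share a vertex. Two cells are {\it near} if they are joined by a chain of length less than $K$. A vertex lies in at most $r$ cells, and an existing edge has at most $2st_h$ vertices. So the number of cells near a given cell is at most
\begin{equation}\label{ball}
2rs\sum_{\ell<K}(2rst_h)^\ell<B_h .
\end{equation}
A set of cells is {\it $\ell$-scattered} if no two distinct members are joined by a chain of length less than $\ell$. Every set is $0$-scattered. The {\it profile} of a cell consists of its block and the set of blocks that contain a cell near it. While $h\le M$, there are at most $P$ profiles.

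The procedure ${\rm Pack}(W,\ell)$ acts on a set $W$ of cells that are not yet in edges.
\begin{itemize}
\item If $\ell<K$, let $B=B_h$ for the current $h$. By (\ref{ball}), greedy coloring partitions $W$ into $K$-scattered sets $W_1,\dots,W_B$, some possibly empty. Call ${\rm Pack}(W_i,\ell+1)$ for $i=1,\dots,B$ in turn.
\item If $\ell=K$, the call is a {\it round}. Give each cell of $W$ a scale in $\{h+1,\dots,h+C_h\}$, dividing the cells of each profile as evenly as possible among these scales. For each such scale $j$ and each $j$-segment, the cells of the segment that received scale $j$, if there are any, form an edge of scale $j$. Then increase $h$ by $C_h$, even if $W$ is empty.
\end{itemize}
Run Pack on the set of all cells with $\ell=0$. By induction, a call with parameter $\ell$ changes the counter from $h$ to $\Phi_\ell(h)$. So the counter ends at $M$, and all the segments used exist.

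\begin{lm}\label{scatter}
{\sl Whenever ${\rm Pack}(W,\ell)$ is called, $W$ is $\ell$-scattered. In particular, no two distinct cells of a round are near at the start of that round.}
\end{lm}

\pf This holds for the first call. Suppose it holds for a call ${\rm Pack}(W,\ell)$ with $\ell<K$, and call the edges existing at that moment old. Suppose that, when ${\rm Pack}(W_i,\ell+1)$ is called, distinct cells $z,z'\in W_i$ are joined by a chain of length at most $\ell$. As $W_i$ was $K$-scattered, the chain contains an edge that is not old. Let $e_a$ be the first such edge. Some cell $z''$ of $e_a$ shares a vertex with the preceding term of the chain, and $z''\in W_1\cup\dots\cup W_{i-1}$. Thus $z$ and $z''$ are distinct cells of $W$ joined by a chain of $a-1<\ell$ old edges, a contradiction.
\epf

Let $I$ be the bipartite multigraph whose nodes are the vertices and the edges, and in which every slot is a {\it line} joining its vertex to its edge. Delete every edge that lies on a cycle of $I$ of length at most $2g$, including cycles of length 2. The remaining edges, viewed as sets of vertices, form $G$. No vertex occupies two slots of an edge of $G$. Moreover, $G$ is linear and $\Delta(G)\le r$. The part $e^i$ consists of the vertices at ports $(i,0)$ and $(i,1)$ of the cells of $e$. Since $Q$ is constant and $N$ is polynomial in $m$, the construction takes polynomial time.

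\subsection{The satisfiable case}

A cycle of $I$ of length $2\ell$ gives vertices $v_1,\dots,v_\ell,v_{\ell+1}=v_1$ and $M$-pairs $(\sigma_i,\sigma_i')$, with all slots distinct, such that $\sigma_i\mapsto v_i$ and $\sigma'_i\mapsto v_{i+1}$. There are $qk$ choices for $v_1$. By (W2), each successive assignment contributes total weight at most $D_M$. The last one contributes at most $D_M/N$, because its vertex is prescribed as well as its segment. By (W1) and (\ref{N}), the expected number of deleted edges is at most
$$g^2qkD_M^{2g}/N\le\gamma k/10.$$
So with probability at least $9/10$, at most $\gamma k$ edges are deleted.

Take $Y$ from Lemma \ref{blocks}$(i)$. The set $Y^*=\bigcup_{x\in Y}V_x$ has $k$ vertices. Call a cell {\it good} if its tuple is perfect for $Y$ and no other cell of its row has an entry in $Y$. Given one cell of a random row of a block, the other cells avoid $Y$ with probability at least $1-2st_M/q=1-\gamma$. By (\ref{sizes}), the number of good cells is at least
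$$(1-\gamma)^2\,2mn/q\ge(1-2\gamma)rk/s.$$
Good cells lie in different rows, and hence in different edges. An edge of $G$ containing a good cell has exactly one vertex of $Y^*$ in each part. Since $(1-2\gamma)rk/s-\gamma k\ge(1-\eps)rk/s$, part $(i)$ of Lemma \ref{ml} follows.

\subsection{The unsatisfiable case}

Assume that the formula is unsatisfiable. For $U\subseteq V$ and $j\in[M]$, let $\Lambda_j(U)$ be the sum of $9f_U(x)f_U(x')$ over all $j$-pairs in blocks with $p_b(U)\le\theta_j$, where $x,x'$ are the types of the two slots. This is the total weight of the ways to choose such a pair and assign both its slots to vertices of $U$.

\begin{lm}\label{pairs}
{\sl If $|U|\le2k$, then $\Lambda_j(U)\le\eta_jk$.}
\end{lm}

\pf Fix a block with $p=p_b(U)\le\theta_j$, and one of the $4s^2$ ordered pairs of ports. Consider the sum of $f_U(x)f_U(x')$ over the corresponding $j$-pairs. By independence, slots in different cells contribute at most $n(t_j-1)p^2$. Slots in the same cell contribute at most $n(p^{1+c}+\zeta)$, except in at most $\zeta m$ blocks, where they contribute at most $n$. Now $p^2\le p^{1+c}\le\theta_j^{\,c}p$. So (\ref{mass}), (\ref{sizes}) and (\ref{const}) give
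$$\Lambda_j(U)\le36s^2\left(2rt_j\theta_j^{\,c}k+2\zeta mn\right)=72rs^2t_j\theta_j^{\,c}k+36rsq\zeta k\le\eta_jk,$$
where the last step also uses the choice of $\zeta$.
\epf

Let $S\subseteq V$ with $|S|\le2k$. We grow a forest in $I$, starting from the isolated nodes $S$. Examine the edges $e$ of $G$ with $|e\cap S|\ge2$ in non-decreasing order of scale. If the vertices of $e\cap S$ lie in different components, add the node $e$ and join it to all of them. Otherwise call $e$ {\it surplus}, and leave the forest unchanged. Adding $e$ lowers the number of components by $|e\cap S|-1$. Therefore
\begin{equation}\label{forest}
\ex(S)\le|S|+s\cdot(\mbox{number of surplus edges}).
\end{equation}
A surplus edge of scale $j$ has two vertices joined by a path of the forest whose edge nodes have scale at most $j$. As short cycles were removed, this path contains more than $g$ vertices of $S$.

An edge of scale $j$ in block $b$ is called
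$$\begin{array}{ll}
\mbox{\it heavy}&\mbox{if }p_b(S)>\theta_{j-1},\\
\mbox{\it critical}&\mbox{if }\theta_j<p_b(S)\le\theta_{j-1},\\
\mbox{\it light}&\mbox{if }p_b(S)\le\theta_j .
\end{array}$$
We bound the three kinds separately.

\begin{lm}\label{heavy}
{\sl There are at most $\gamma k$ heavy edges.}
\end{lm}

\pf A block has at most $n/t_j$ edges of scale $j$. By (\ref{mass}), at most $2rk/(n\theta_{j-1})$ blocks have $p_b(S)>\theta_{j-1}$. So at most $2rk/(t_j\theta_{j-1})\le\gamma_jk$ edges of scale $j$ are heavy. Sum over $j$.
\epf

\begin{lm}\label{light}
{\sl With probability at least $2/3$, every $S$ with $|S|\le2k$ has at most $\gamma k$ light surplus edges.}
\end{lm}

\pf Fix $j$ and put $a=\lceil\gamma_jk\rceil$. Suppose some $S$ has at least $a$ light surplus edges of scale $j$. Take its forest after all edges of scale $j$ have been examined. Keep the components containing more than $g$ vertices of $S$, and root each at such a vertex. There are at most $2k/g$ roots. There are at most $4k$ nodes, since every edge node has a child. Let $U\subseteq S$ be the set of vertices in these components. Each light surplus edge of scale $j$ has two vertices in $U$, and its block satisfies $p_b(U)\le p_b(S)\le\theta_j$.

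We thus obtain a {\it witness}, consisting of the following data.
\begin{enumerate}[(a)]
\item A set of at most $2k/g$ roots in $V$.
\item An ordered rooted forest with at most $4k$ nodes, whose trees are matched to the roots using a fixed order of $V$. Its levels consist alternately of vertex nodes and edge nodes.
\item An assignment for each line of the forest. The assignments at a vertex node have a common vertex, which at a root is the one given in (a). Those at an edge node have their slots in a common $j$-segment. The set $U$ of vertices used has size at most $2k$.
\item A set of $a$ $j$-pairs in blocks with $p_b(U)\le\theta_j$, together with assignments of their slots to vertices of $U$.
\end{enumerate}
All slots in a witness are required to be distinct. This holds for the witness above, because surplus edges are not nodes of the forest. The set of possible witnesses depends on neither the random map nor the procedure Pack. By (W1), the probability that all assignments of some witness occur is at most the sum, over witnesses, of the product of their weights.

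There are at most $\sum_{i\le2k/g}\binom{qk}{i}\le(2qg)^{2k/g}\le2^k$ choices for (a), and at most $4^{4k}$ choices for (b). Choose the assignments in (c) from the roots downwards. For each line, either its vertex or its $j$-segment is already known. By (W2), their total weight is at most $D_j^{4k}$. Given (a)--(c), Lemma \ref{pairs} and (\ref{const}) bound the total weight in (d) by
$$\frac{\Lambda_j(U)^a}{a!}\le\left(\frac{3\eta_jk}{a}\right)^a\le\left(\frac{3\eta_j}{\gamma_j}\right)^{\gamma_jk}=(8D_j)^{-4k}.$$
The product of these four bounds is $2^{-3k}$. Since $k\ge M$, with probability at least $1-M2^{-3k}\ge2/3$ no witness occurs for any $j$. Then every $S$ has at most $\sum_j\gamma_jk\le\gamma k$ light surplus edges.
\epf

\begin{lm}\label{critical}
{\sl There are at most $4\gamma k$ critical surplus edges.}
\end{lm}

\pf Consider a round that starts with counter $h$. Call a cell of this round {\it exceptional} if, at the start of the round, it is near a cell of some block $b$ with $p_b(S)>\theta_h$. By (\ref{mass}), these blocks have at most $2rk/\theta_h$ cells in total. By (\ref{ball}), the round has at most $2rB_hk/\theta_h$ exceptional cells.

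The profile of a cell determines whether it is exceptional. It also determines its block, and at most one scale is critical for that block. The cells of each profile were divided evenly among $C_h$ scales. So the number of exceptional cells of the round that lie in critical edges is at most
$$\frac{2rB_hk}{\theta_hC_h}+P\le\gamma_{h+1}k+P.$$
Different rounds start with different values of $h<M$. By (\ref{sizes}), at most $\gamma k+MP\le2\gamma k$ critical edges contain an exceptional cell.

Now let $e$ be a critical surplus edge without exceptional cells. Write the forest path between two of its vertices as $v_1,e_1,v_2,e_2,\dots$, where $v_1\in e$. Let $z_e$ be the cell of $e$ containing $v_1$, and put $X_e=\{v_1,\dots,v_{K/2}\}\subseteq S$. These vertices exist since $g\ge K$.

We claim that $e_1,\dots,e_{K/2-1}$ were formed before the round of $e$. Their scales do not exceed that of $e$, so none was formed in a later round. If $e_i$ were the first of them formed in the round of $e$, then the cell of $e_i$ containing $v_i$ would be near $z_e$ at the start of that round. This contradicts Lemma \ref{scatter}.

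Next we claim that the sets $X_e$ are pairwise disjoint. Suppose $X_e$ meets $X_{e'}$, where $e'\ne e$ and the round of $e'$ is not later than that of $e$. Let the round of $e$ start with counter $h$. By the first claim, $z_e$ and $z_{e'}$ are joined at that moment by a chain of length at most $K-2$. Lemma \ref{scatter} shows that $e'$ belongs to an earlier round, so its scale $j'$ is at most $h$. As $e'$ is critical, its block $b'$ satisfies $p_{b'}(S)>\theta_{j'}\ge\theta_h$. Then $z_e$ is exceptional, a contradiction.

Hence at most $|S|/(K/2)\le2\gamma k$ critical surplus edges have no exceptional cell.
\epf

By (\ref{forest}) and Lemmas \ref{heavy}--\ref{critical}, with probability at least $2/3$ every $S$ with $|S|\le2k$ satisfies $\ex(S)\le|S|+6s\gamma k\le|S|+\eps k$. This completes the proof of Lemma \ref{ml}.
\epf

\section{Applications to inapproximability}

\begin{theorem}\label{harddgn}
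{\sl Fix an integer $d\ge3$ and $0<\eps<1/4$. Unless ${\rm NP}\subseteq{\rm BPP}$, no polynomial time algorithm, given $k$ and a linear hypergraph $H$ with $\hat\delta(H)\le d$, distinguishes between
$$T[H,k]\ge(d-\eps)k\qquad\mbox{and}\qquad T[H,k]\le(2+\eps)k.$$}
\end{theorem}

\pf Apply Lemma \ref{ml} with $r=d$, $s=\lceil2d^2/\eps\rceil$ and error $\eps'=\eps/(2d)$. Let it produce $G=(V,F)$ and $k_0$, and assume that its conclusion holds. For each $e\in F$ add a new vertex $w_e$. Let the edges of $H$ be the sets $e^i\cup\{w_e\}$, for $e\in F$ and $i\in[s]$. Then $H$ is linear. A restriction containing a vertex of $V$ has minimum degree at most $d$. In any other restriction all traces have size at most one, so all degrees are at most one. Hence $\hat\delta(H)\le d$.

Put $a=\lceil(1-\eps')dk_0/s\rceil$ and $k=k_0+a\le2k_0$. In the satisfiable case, take the $k_0$ vertices of Lemma \ref{ml}$(i)$, together with $w_e$ for $a$ of the edges described there. This set has at least $sa$ distinct traces of size two, and
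$$\frac{sa}{k_0+a}\ge\frac{(1-\eps')d}{1+d/s}\ge d-\eps .$$

In the unsatisfiable case, consider a set of $k$ vertices, consisting of $S\subseteq V$ and a set $S'$ of new vertices. It has at most $k$ traces of size one. A larger trace comes from some $e\in F$ with $b=|e\cap S|\ge1$. If $w_e\notin S'$, then $e$ gives at most $\min\{\lfloor b/2\rfloor,s\}\le\min\{b-1,s\}$ such traces. If $w_e\in S'$, it gives at most $\min\{b,s\}\le\min\{b-1,s\}+1$. So there are at most $\ex(S)+|S'|\le k+\eps'k_0$ larger traces, and $T[H,k]\le(2+\eps)k$.

An algorithm distinguishing the two cases would therefore decide satisfiability with probability at least $2/3$.
\epf

\begin{theorem}\label{harddeg}
{\sl Fix an integer $\Delta\ge4$ and $0<\eps<1/4$. Unless ${\rm NP}\subseteq{\rm BPP}$, no polynomial time algorithm, given $k$ and a linear hypergraph $H$ with $\Delta(H)\le\Delta$, distinguishes between
$$T[H,k]\ge\left(\frac{\Delta+1}2-\eps\right)k\qquad\mbox{and}\qquad T[H,k]\le(2+\eps)k.$$}
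\end{theorem}

\pf Apply Lemma \ref{ml} with $r=\Delta-1$, $s=2$ and error $\eps/\Delta$. Obtain $H$ from $G$ by adding all singletons as edges. Then $H$ is linear, $\Delta(H)\le\Delta$, and every set of $k$ vertices has exactly $k$ traces of size one. In the satisfiable case, some such set has at least $(1-\eps/\Delta)(\Delta-1)k/2$ traces of size two; these are distinct by linearity. In the unsatisfiable case, every such set $S$ has at most $\ex(S)\le(1+\eps)k$ traces of size at least two.
\epf

Letting $\eps$ tend to zero in these two theorems proves Theorem \ref{main}$(ii)$. If all subsets of a three-element set are traces, then two edges share two vertices. So a linear hypergraph has VC dimension at most two, and we obtain the following.

\begin{co}
{\sl Unless ${\rm NP}\subseteq{\rm BPP}$, the trace function cannot be approximated within any constant in polynomial time, even on hypergraphs of VC dimension at most two.}
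\end{co}

\section{A matching algorithm}

The greedy algorithm of \cite{BFS} adds one vertex at a time. We add a bounded number at a time. The next lemma shows that this loses almost nothing up to a rate of two traces per vertex.

\begin{lm}\label{local}
{\sl Let $H=(V,E)$ be any hypergraph and let $L\ge2$ be an integer. Let $S,Y\subseteq V$ be disjoint, with $Y\ne\emptyset$. Then there is $X\subseteq Y$ with $1\le|X|\le L$ and
$$\frac{\tr(S\cup X)-\tr(S)}{|X|}\ge\min\left\{2-\frac1L,\ \frac{\tr(S\cup Y)-\tr(S)}{|Y|}\right\}.$$}
\end{lm}

\pf We may assume $\emptyset\in E$, as this does not change $\tr$. Partition $E$ into classes according to the trace on $S$, and let ${\cal F}_i$ be the family of traces on $Y$ of the $i$th class. For $X\subseteq Y$,
$$\tr(S\cup X)-\tr(S)=\sum_i\big(|\{A\cap X:A\in{\cal F}_i\}|-1\big).$$
Apply Theorem \ref{compress} to each ${\cal F}_i$, and let $\cal D$ be the multiset of non-empty members of the resulting families. Then $\tr(S\cup X)-\tr(S)$ is at least the number of members of $\cal D$ contained in $X$, with equality for $X=Y$.

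Consider the graph on $Y$ formed by the two-element members of $\cal D$. If it contains a tree with $L$ vertices, let $X$ be the vertex set of this tree. Then $X$ contains at least $L-1$ pairs and $L$ singletons of $\cal D$, which suffices. Otherwise every component has fewer than $L$ vertices. Each member of $\cal D$ is a clique of the graph, and so lies in one component. By averaging, some component $X$ contains at least $|{\cal D}||X|/|Y|$ members of $\cal D$.
\epf

\begin{theorem}\label{alg}
{\sl For every fixed integer $L\ge3$ there is a polynomial time algorithm which, given any hypergraph $H=(V,E)$ and $k\le|V|$, finds a set $S$ of $k$ vertices with
$$\tr(S)\ge\left(1-\frac2L\right)\min\left\{2k,\ \frac{T[H,k]}2\right\}.$$}
\end{theorem}

\pf If $k\le L^2$, try all sets of size $k$. Otherwise start with $S=\emptyset$. While $|S|\le k-L$, add to $S$ a non-empty set $X\subseteq V-S$ of size at most $L$ that maximizes $(\tr(S\cup X)-\tr(S))/|X|$. Finally add arbitrary vertices until $|S|=k$.

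Put $T=T[H,k]$, and let $O$ be an optimal set. The function $\tr$ is monotone, so we are done if $\tr(S)\ge T/2$ at some point. Otherwise, at every step $Y=O-S$ is non-empty, has size at most $k$, and satisfies $\tr(S\cup Y)-\tr(S)\ge T/2$. By Lemma \ref{local}, every step gains at least $(1-1/L)\min\{2,T/(2k)\}$ traces per vertex. The steps add more than $k-L\ge(1-1/L)k$ vertices, and the bound follows.
\epf

The ratio of this algorithm is at most $(1-2/L)^{-1}\max\{2,\,T[H,k]/(2k)\}$. By (\ref{dgn}) and (\ref{deg}), the maximum is at most $d/2$ when $\hat\delta(H)\le d$ and $d\ge4$, and at most $(\Delta+1)/4$ when $\Delta(H)\le\Delta$ and $\Delta\ge7$. Taking $L$ large proves Theorem \ref{main}$(i)$.

\begin{rem}
{\sl The smallest values of the parameters are not settled here. Assuming ${\rm NP}\not\subseteq{\rm BPP}$, our results place the threshold between $3/2$ and $2$ for $d=3$, and between $(\Delta+1)/4$ and $2$ for $4\le\Delta\le6$. Also, the edges of our hard instances have bounded but very large size, so the proof does not give the threshold for neighborhood hypergraphs of graphs of a given maximum degree.}
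\end{rem}

\end{document}
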